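\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[letterpaper,margin=3cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\nn}{\mathbb{N}}
\newcommand{\fff}{\mathcal{F}}
\newcommand{\tope}{\mathcal{F}\text{-}\mathrm{tope}}
\newcommand{\Lp}{L^p_{\mu}}
\newcommand{\Lloc}{L^p_{\mu,\mathrm{loc}}}
\newcommand{\Lstr}{L^p_{\mu,\mathrm{strict}}}
\newcommand{\Ln}[1]{L^p_{\mu:#1}}
\newcommand{\tloc}{\tau_{\mathrm{loc}}}

\newtheorem{problem}{Problem}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{ass}[defn]{Assumption}
\newtheorem{thrm}[defn]{Theorem}
\newtheorem{cor}[defn]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[defn]{Example}
\newtheorem{rremark}[defn]{Remark}

\title{A Short Proof of the Strict $L^p$-Type\\ Universal Approximation Property of Architopes}
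\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kratsios and Zamanlooy proved that if a model class $\fff\subseteq C(\rr^d,\rr^D)$ is universal in $L^p$ for finite measures, then its piecewise extension $\tope$ is dense in $\Lstr(\rr^d,\rr^D)$. This is the set of locally $p$-integrable functions, with a topology refining both the local and the global $L^p$ topologies. Their argument passes through direct sums of Banach spaces, inductive limits, and two transfers of density between topologies. We prove the theorem, under the same hypotheses and with no auxiliary lemma, by one application of dominated convergence. The proof also gives more: each target is the limit of a \emph{sequence} of architopes, each of which is a \emph{single} member of $\fff$ multiplied by an indicator function.
\end{abstract}

\noindent{\itshape Keywords:} Universal Approximation, Architopes, Strict Topologies, Dominated Convergence.

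\section{Introduction}\label{s_intro}
The classical universal approximation theorems of \cite{Cybenko}, \cite{Hornik} and \cite{Leshno} say that feedforward networks approximate continuous functions uniformly on compact sets, and integrable functions in the mean with respect to suitable finite measures. In \cite{KZ}, Kratsios and Zamanlooy take the second kind of conclusion as a hypothesis on an arbitrary model class.

\begin{defn}[Local $L^p$-Universal Approximation Property]\label{d_local}
A class $\fff\subseteq C(\rr^d,\rr^D)$ has the \emph{local $L^p$-UAP} if
\[
\inf_{g\in\fff}\int_{\rr^d}\|f-g\|^p\,d\nu=0
\]
whenever $\nu$ is a finite, absolutely continuous Borel measure on $\rr^d$ and $f\in L^p_\nu(\rr^d,\rr^D)$.
\end{defn}

A finite measure gives little weight to errors made far from the origin. Control on all of $\rr^d$ is known for particular architectures; see \cite{Lu} and \cite{KL} for ReLU networks. The main theorem of \cite{KZ}, Theorem~3.1 there, obtains such control from any class with the local $L^p$-UAP. Members of $\fff$ are pasted together along a partition $\{K_n\}$ of $\rr^d$, and the resulting functions, called \emph{architopes}, are shown to be dense for a \emph{strict} topology. That topology is generated by three others, and the proof in \cite{KZ} carries density through them one after another.

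\begin{problem}[Direct Proof of Strict Universality]\label{prob}
Given a locally $p$-integrable function $f$, can one write down architopes which converge to $f$ in the strict topology?
\end{problem}

One can, as follows. Let $A_k=K_1\cup\dots\cup K_k$, unless $f$ is already supported in such a union, in which case let every $A_k$ be that union. Approximate $f$ on the whole of $A_k$, to within $1/k$, by one model $g_k\in\fff$, and set the model to zero outside $A_k$. This works because convergence of a sequence, unlike density of a set, can be checked on each generating topology separately. The three topologies therefore never need to be compared.

\subsection*{Notation}
Throughout, $d,D\in\nn_+=\{1,2,\dots\}$ and $p\in[1,\infty)$. The indicator of a set $A$ is $I_A$, the Euclidean norm is $\|\cdot\|$, and absolute continuity refers to Lebesgue measure. Given a measure $\mu$, measurable functions $\rr^d\to\rr^D$ are identified when they agree $\mu$-a.e., and $\|f\|_p=(\int\|f\|^p\,d\mu)^{1/p}$. We write $\Lp$ for the set of $f$ with $\|f\|_p<\infty$, and $\Lloc$ for the set of $f$ with $\|fI_K\|_p<\infty$ for every compact $K\subseteq\rr^d$.

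\subsection*{Contributions}
Our contribution is a short proof of \cite[Theorem~3.1]{KZ}, stated below in a slightly stronger form as Theorem~\ref{t_main}. The original proof approximates on each $K_n$ separately, assembles the pieces in direct sums, passes to an inductive limit, and then twice enlarges the ambient space. It invokes Lemmas~B.1, B.3, B.4 and Proposition~2.13 of \cite{KZ}, which in turn rest on Lemmas~A.2, A.4, A.5 and~B.2 there. The proof given here uses only the definitions, the triangle inequality and dominated convergence.

The closest later work is \cite{KZrelu}, by the same authors. Its Theorem~1(ii) treats $p=1$, Lebesgue measure and cubes. It reduces density in a topology of this kind to the approximation of compactly supported Lipschitz functions by models supported in a common cube. Our proof needs no intermediate dense class. This matters for the general theorem, since $\Lloc$ may contain no non-zero continuous function (Example~\ref{e_weight}). Remark~\ref{r_criterion} recovers their criterion from our argument.

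None of the ingredients is new. Approximating on a compact set and then cutting off is the strategy of \cite{Lu} and \cite{KL}, where the network must implement the cut-off itself. That compactly supported architopes suffice is noted in \cite{KZ}, and the use of a common support appears in \cite{KZ} and \cite{KZrelu}. Testing convergence on a subbase is textbook topology. What we add is the observation that one sequence passes all the tests at once.

\subsection*{Organization of Paper}
Section~\ref{s_prelim} recalls the definitions, Section~\ref{s_main} states the theorem and its companions, and Section~\ref{s_conclusion} concludes. Appendix~\ref{s_background} comments on the definitions and hypotheses. The proofs are in Appendix~\ref{s_proofs}, which can be read without Appendix~\ref{s_background}.

\section{Preliminaries}\label{s_prelim}
All the notions in this section come from \cite[Section~2]{KZ}.

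\begin{ass}[Reference Measure]\label{a_measure}
The Borel measure $\mu$ on $\rr^d$ is $\sigma$-finite and absolutely continuous.
\end{ass}

\begin{ass}[Partition]\label{a_partition}
The \emph{cells} $K_1,K_2,\ldots\subseteq\rr^d$ are compact, cover $\mu$-almost all of $\rr^d$, have $\mu$-null pairwise intersections, and satisfy $0<\mu(K_n)<\infty$.
\end{ass}

Put $S_n=K_1\cup\dots\cup K_n$. These sets are compact, have finite measure, and increase to $\mu$-almost all of $\rr^d$. Neither the measure nor the partition is assumed to be locally finite.

\begin{defn}[Architopes]\label{d_tope}
For $\fff\subseteq C(\rr^d,\rr^D)$, the class $\tope$ consists of the functions
\[
\sum_{i=1}^n\beta_if_iI_{K_i}+\beta_0f_0I_{\rr^d\setminus S_n},
\]
with $n\in\nn_+$, $f_0,\dots,f_n\in\fff$, and real $\beta_0,\dots,\beta_n$ not all zero.
\end{defn}

Take all the $f_i$ equal, $\beta_1=\dots=\beta_n=1$ and $\beta_0=0$. Since the cells overlap only in null sets,
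\begin{equation}\label{eq_mask}
gI_{S_n}\in\tope\qquad\text{for all } g\in\fff\text{ and } n\in\nn_+.
\end{equation}
These are the only architopes we shall use.

\subsection{Strict $L^p$-Universality}
Let $\Ln{n}$ be the space of those $f\in\Lp$ which vanish $\mu$-a.e.\ outside $S_n$, with the norm
\[
\|f\|_{p:n}=\max_{1\le i\le n}\|fI_{K_i}\|_p\le\|f\|_p,
\]
and let $\Ln{\infty}=\bigcup_n\Ln{n}$. Each of the sets $\Lloc\supseteq\Lp\supseteq\Ln{\infty}$ has its own topology:
\begin{enumerate}[(a)]
\item $\tloc$, on $\Lloc$, is given by the seminorms $f\mapsto\|fI_K\|_p$ with $K$ compact;
\item $\tau_p$, on $\Lp$, is given by the norm $\|\cdot\|_p$;
\item $\tau_\infty$, on $\Ln{\infty}$, is the finest topology inducing on every $\Ln{n}$ its norm topology.
\end{enumerate}

\begin{defn}[The Strict $L^p$-Space]\label{d_strict}
The space $\Lstr$ is the set $\Lloc$ with the topology generated by the subbase $\tloc\cup\tau_p\cup\tau_\infty$. A class of functions is \emph{strictly $\Lp$-universal} if it is dense in $\Lstr$, that is, if it meets every non-empty open set.
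\end{defn}

\section{Main Results}\label{s_main}
Assumptions~\ref{a_measure} and~\ref{a_partition} are in force throughout this section.

\subsection{Strict $L^p$-Universality of Architopes}

\begin{thrm}[Architopes are Sequentially Dense in Strict $L^p$]\label{t_main}
Let $p\in[1,\infty)$ and let $\fff$ have the local $L^p$-UAP. For every $f\in\Lloc$ there are $g_k\in\fff$ and $n_k\in\nn_+$ such that
\[
g_kI_{S_{n_k}}\longrightarrow f\qquad\text{in }\Lstr.
\]
In particular, $\tope$ is strictly $\Lp$-universal.
\end{thrm}

The last sentence is \cite[Theorem~3.1]{KZ}. Every non-zero $\mu$ satisfying Assumption~\ref{a_measure} has a partition satisfying Assumption~\ref{a_partition} (Appendix~\ref{ss_partitions}), so the theorem reaches all such measures. Open balls of $\Lp$ are open in $\Lstr$, which immediately gives \cite[Corollary~3.2]{KZ}.

\begin{cor}[Global $L^p$-Universality]\label{c_global}
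Let $\fff$ have the local $L^p$-UAP. For every $f\in\Lp$ and $\delta>0$, some $h\in\tope$ satisfies $\int_{\rr^d}\|f-h\|^p\,d\mu<\delta$.
\end{cor}

\subsection{The Gap for Analytic Models}
The indicator in Theorem~\ref{t_main} cannot in general be omitted, by \cite[Theorem~3.3]{KZ}. The obstruction found there is the identity theorem for analytic functions. We include the result for completeness, with a proof that exhibits one open set avoided by all analytic functions.

\begin{thrm}[Analytic Classes are Not Strictly Universal]\label{t_gap}
If $\mu$ is Lebesgue measure, then no class of real-analytic maps $\rr^d\to\rr^D$ is dense in $\Lstr$.
\end{thrm}

\subsection{Applications}
As in \cite{KZ}, the hypothesis on $\fff$ is used only for compactly supported measures. The usual form of universality therefore suffices as well.

\begin{cor}[Architopes of Classical Universal Approximators]\label{c_uniform}
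The conclusions of Theorem~\ref{t_main} and Corollary~\ref{c_global} hold for every $p\in[1,\infty)$ if $\fff$ is dense in $C(\rr^d,\rr^D)$ for uniform convergence on compact sets.
\end{cor}

This density holds for the three families considered in \cite{KZ}. They are feedforward networks with a continuous non-polynomial activation function, for which one hidden layer is enough \cite{Leshno}; scalar-valued deep convolutional ReLU networks with filter length $2\le s\le d$ \cite{Zhou}; and polynomials, by the Weierstrass theorem.

\section{Conclusion}\label{s_conclusion}
To approximate a function in the strict topology, it is enough to approximate it in $L^p$ on every set where it is $p$-integrable, and to stay inside finitely many cells when the function does. Cutting off a single local approximant meets both requirements. The strict universality of architopes thus comes from the cut-off alone, and does not require different models or weights on different cells.

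\appendix
\section*{Appendix}

\section{Background}\label{s_background}

\subsection{The Spaces and Their Topologies}
We check that Section~\ref{s_prelim} describes the same objects as \cite{KZ}.

In \cite{KZ}, $\Ln{n}$ is the completion under $\|\cdot\|_{p:n}$ of the set of $f\in\Lloc$ with essential support in $S_n$. Since $S_n$ is compact, that set is our $\Ln{n}$. It is closed in $\Lp$, and $\|f\|_{p:n}\le\|f\|_p\le n^{1/p}\|f\|_{p:n}$ on it. It is therefore already complete.

The topology $\tau_\infty$ exists. Indeed, the sets $U\subseteq\Ln{\infty}$ such that $U\cap\Ln{n}$ is open in $\Ln{n}$ for every $n$ form a topology. It contains every topology which induces the norm topologies, and in particular it contains the restriction of $\tau_p$. Hence it induces exactly the norm topologies, and is the finest to do so.

Finally, \cite{KZ} also describes $\tloc$ by a formula involving only the cells $K_n$. That description gives a topology no finer than ours, so Theorem~\ref{t_main} holds for it too.

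\subsection{Partitions Adapted to a Measure}\label{ss_partitions}
Let $\mu\neq0$ satisfy Assumption~\ref{a_measure}. As $\mu$ is $\sigma$-finite and atomless, $\rr^d$ is a disjoint union of a countably infinite family of Borel sets of finite positive measure. From each of them, using inner regularity, keep removing a compact set carrying at least half of the remaining mass, for as long as that mass is positive. The removed sets satisfy Assumption~\ref{a_partition}. The partition does have to be adapted to the measure, as the next example shows.

\begin{ex}\label{e_weight}
Let $d=D=1$, let $(q_j)_{j\ge1}$ enumerate the rationals, and put $u(x)=\sum_j2^{-j}|x-q_j|^{-1/2}$. The function $u$ is locally Lebesgue integrable, hence finite a.e., so $d\mu=u^2\,dx$ satisfies Assumption~\ref{a_measure}. Since $u(x)^2\ge4^{-j}|x-q_j|^{-1}$, every non-empty open interval has infinite measure. Thus $\Lloc$, which is not $\{0\}$, contains no non-zero continuous function. Likewise, if unit intervals were used as cells, it would contain no non-zero architope. With cells satisfying Assumption~\ref{a_partition}, Theorem~\ref{t_main} nevertheless applies.
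\end{ex}

\section{Proofs}\label{s_proofs}

\subsection{Proof of the Main Result}

\begin{proof}[Proof of Theorem~\ref{t_main}]
If $f\in\Ln{m}$ for some $m\in\nn_+$, fix such an $m$ and put $A_k=S_m$ for all $k$. Otherwise put $A_k=S_k$. In both cases $fI_{A_k}\to f$ $\mu$-a.e.

The measure $\nu_k=\mu(\,\cdot\,\cap A_k)$ is finite and absolutely continuous, and $f\in L^p_{\nu_k}$ because $A_k$ is compact. By the local $L^p$-UAP there is $g_k\in\fff$ such that $h_k=g_kI_{A_k}$ satisfies
\begin{equation}\label{eq_choice}
\|h_k-fI_{A_k}\|_p<1/k.
\end{equation}
In particular $h_k\in\Lp$, and $h_k\in\tope$ by \eqref{eq_mask}. For every Borel set $B$ with $\|fI_B\|_p<\infty$, the triangle inequality and dominated convergence, with majorant $\|f\|^pI_B$, give
\begin{equation}\label{eq_key}
\|(h_k-f)I_B\|_p\le 1/k+\|(fI_{A_k}-f)I_B\|_p\longrightarrow0.
\end{equation}

Every open subset of $\Lstr$ is a union of finite intersections of members of $\tloc\cup\tau_p\cup\tau_\infty$. So it suffices to show that each member $U$ containing $f$ contains $h_k$ for all large $k$.
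\begin{enumerate}[(a)]
\item If $U\in\tloc$, apply \eqref{eq_key} to the compact sets $B$.
\item If $U\in\tau_p$, then $f\in U\subseteq\Lp$, so \eqref{eq_key} applies to $B=\rr^d$.
\item If $U\in\tau_\infty$, then $f\in U\subseteq\Ln{\infty}$, so $A_k=S_m$ for all $k$. Hence $f$ and every $h_k$ lie in $\Ln{m}$, and $\|h_k-f\|_{p:m}<1/k$ by \eqref{eq_choice}. Since $U\cap\Ln{m}$ is open in $\Ln{m}$, it contains $h_k$ for all large $k$.\qedhere
\end{enumerate}
\end{proof}

\begin{rremark}[The Density Criterion of \cite{KZrelu}]\label{r_criterion}
Take $p=1$, Lebesgue measure and $S_n=[-n,n]^d$. Suppose, as in \cite[Theorem~1(ii)]{KZrelu}, that for each $n$ every Lipschitz function supported in $S_n$ is an $L^1$-limit of members of a class $\mathcal G$ supported in $S_{n+1}$. Such Lipschitz functions are dense in $L^1_{\mu:n}$. We can therefore choose $h_k\in\mathcal G$ satisfying \eqref{eq_choice} and supported in the next cube after $A_k$. The rest of the proof, with $L^1_{\mu:m+1}$ used in (c), shows that $\mathcal G$ is sequentially dense in $L^1_{\mu,\mathrm{strict}}$.
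\end{rremark}

\subsection{Proofs of the Remaining Results}

\begin{proof}[Proof of Theorem~\ref{t_gap}]
The set $U=\Ln{\infty}\cap(\Lp\setminus\{0\})$ is the intersection of a member of $\tau_\infty$ with a member of $\tau_p$, so it is open in $\Lstr$. It contains $bI_{K_1}$ for any non-zero $b\in\rr^D$. An analytic map in $\Ln{n}$ vanishes a.e., and so by continuity everywhere, on the non-empty open set $\rr^d\setminus S_n$. By the identity theorem each of its coordinates is zero on $\rr^d$. Thus $U$ contains no analytic map.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c_uniform}]
The proof of Theorem~\ref{t_main} needs only that $\fff$ is dense in each $L^p_{\nu_k}$. Continuous functions are dense in $L^p_{\nu_k}$ because $\nu_k$ is a finite Borel measure on $\rr^d$ \cite[Theorems~2.18 and~3.14]{Rudin}. For continuous $\varphi$ and $g\in\fff$,
\[
\int_{\rr^d}\|\varphi-g\|^p\,d\nu_k\le\mu(A_k)\sup_{x\in A_k}\|\varphi(x)-g(x)\|^p.
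\]
Since $A_k$ is compact and has finite measure, a suitable $g$ makes the right-hand side as small as we wish.
\end{proof}

\end{document}
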